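# THE AFFINE BOUNDARY FOR FINITE-CAPACITY DYNAMICS LEARNERS: DECODERS, FINITE DATA AND SHARP RISK GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An invertible change of latent coordinates loses no information, but it can change which dynamics a restricted learner represents. A recent theorem shows that, among globally bi-Lipschitz maps, only affine ones preserve polynomial dynamics of a fixed degree. We extend this boundary to every finitely parametrized, locally Lipschitz learner that is nonconstant and closed under input and output similarities. This includes multilayer perceptrons of any fixed architecture. The boundary holds for arbitrary bijections, without even measurability, and it survives every nonconstant locally Lipschitz decoder. For locally bi-Lipschitz maps it is also visible on finite data: if the latent class of a $k$-parameter learner in dimension $d$ is preserved on any set of more than $k/d$ states, the map is affine everywhere. This threshold is optimal. For polynomial learners and nondegenerate data, we further show that the worst-case normalized approximation gap in each direction is comparable to a second-difference seminorm of the map. On a cube, the lower constant is independent of dimension and degree.

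## 1 INTRODUCTION

Frozen representations are often paired with small predictors, whose accuracy depends on the coordinates in which they are fitted. An invertible adapter can change these coordinates while leaving reconstruction intact. Which adapters change the predictions available to the learner, and by how much?

Anonymous (2027) pose this problem for latent dynamics. Given a family $\mathcal G$ of transition maps on $\mathbb R^d$, a coordinate map $H$ and a decoder $D$, the adapted latent and decoded classes are

$$\mathcal G_H=\{H^{-1}gH:g\in\mathcal G\},\qquad D\mathcal G_H=\{DH^{-1}gH:g\in\mathcal G\}.\tag{1}$$

Their Theorem 1 treats the class $\mathcal G=\mathcal P_p^d$ of polynomial maps of degree at most $p\ge1$. It states that a globally bi-Lipschitz $H$ satisfies $\mathcal G_H=\mathcal G$ exactly when $H$ is affine. The proof rests on the constancy of bounded polynomials, so it uses both the polynomial structure and the global distortion bound. The authors caution that a noninjective decoder or a restricted data support might hide the difference between the classes. They claim no uniform risk gap.

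We make three contributions.

**A boundary for general learners and decoders.** We replace polynomials by general finite-capacity learners, allow noninjective decoders, and remove every regularity assumption on $H$ (Theorem 1(a)).

**A boundary on finite data.** Equality of the latent classes on more than $k/d$ states forces a locally bi-Lipschitz $H$ to be affine on all of $\mathbb R^d$. The states need not be in general position (Theorem 1(b)). For polynomials, we identify every exceptional data set (Proposition 1).

**Sharp risk gaps.** For polynomial learners, we bound the approximation gap above and below by the same measure of nonaffinity, with explicit lower constants (Theorem 2).

## 2 Related Work

**Symmetries of prediction classes.** The polynomial boundary of Anonymous (2027) is the closest result. Lee & Kondor (2026) show that the nonzero finite-dimensional, affine-invariant linear spaces of continuous functions are the bounded-degree polynomial spaces. They fix the group and determine the linear space. We determine the symmetries of a class that need not be linear. Without a degree bound, polynomial automorphisms give nonaffine symmetries; Belov-Kanel & Lipyanski (2009) describe the automorphisms of the full polynomial semigroup.

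**Interpolation from one nonlinearity.** Furter (2007) proves interpolation theorems for groups of polynomial automorphisms that strictly contain the affine group. Cheng et al. (2023) prove universal interpolation for affine-invariant control families containing a nonlinear Lipschitz field. Kwakkel & Tal (2013) study related transitivity questions on the sphere. Our auxiliary Proposition 2 is a statement of this kind, proved here at the regularity we need. From Cheng et al. we take the idea that failed interpolation produces a linear identity for vector fields. Opening an orbit by composing flows is classical (Michor & Vizman, 1994), and our completeness argument follows Palais (1957) and Wei & Norman (1963).

**Functions acting on linear spaces.** Smoothing a nonlinearity and differentiating it to obtain powers is a method of de Leeuw & Katznelson (1963) and Leshno et al. (1993). Proposition 1 applies it directly. Lemma 3 is a quantitative version, in the spirit of Shapiro's (1968) comparison of moduli of smoothness.

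## 3 Problem Formulation

### 3.1 Learner families

Let $\mathrm{Sim}$ be the group of similarities $z\mapsto c+\tau Oz$, with $c\in\mathbb R^d$, $\tau>0$ and $O\in O(d)$. A *$k$-parameter learner* is a family $\mathcal G=\{g_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^k$, such that $(\theta,z)\mapsto g_\theta(z)\in\mathbb R^d$ is locally Lipschitz.

The learner is *admissible* if it contains a nonconstant map and $s\mathcal Gs'=\mathcal G$ for all $s,s'\in\mathrm{Sim}$. It is *affine-closed* if this identity holds for all invertible affine $s,s'$. The following learners are admissible, and the first two are affine-closed:

- $\mathcal P_p^d$, with $k=dN$ and $N=\binom{d+p}{p}$;
- fully connected networks of fixed architecture, with biases, an affine output layer and nonconstant locally Lipschitz activations;
- Gaussian RBF networks of fixed size, with trainable centers, bandwidths, output weights and intercept.

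A bijection of $\mathbb R^d$ is *locally bi-Lipschitz* if it and its inverse are locally Lipschitz. It is *$\kappa$-bi-Lipschitz* if both are globally $\kappa$-Lipschitz. We write $|\cdot|$ for the Euclidean norm and $F'$ for the Jacobian. All classes are regarded as functions of the latent state.

### 3.2 Risk gaps and nonaffinity

For the quantitative results, take $\mathcal G=\mathcal P_p^d$ and a $\kappa$-bi-Lipschitz $H$. Let $\mu$ be a probability measure, other than a point mass, with all moments finite. Norms $\|\cdot\|$ and distances refer to $L^2(\mu)$, and $\sigma(F)=\|F-\mathbb E_\mu F\|$.

Define $\Gamma_+$ and $\Gamma_-$ as the least constants such that

$$\operatorname{dist}(F,\mathcal G)\le\Gamma_+\sigma(F)\quad(F\in\mathcal G_H),\qquad
\operatorname{dist}(F,\mathcal G_H)\le\Gamma_-\sigma(F)\quad(F\in\mathcal G).\tag{2}$$

Thus $\Gamma_+^2$ is the worst normalized mean squared error of the original class on tasks that the adapted class solves exactly. The quantity $\Gamma_-^2$ reverses these roles. Both are at most one, since both classes contain the constants.

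Let $V\subseteq L^2(\mu)$ be the space of scalar polynomials of degree at most $p$. Let $W\subseteq L^2(\mu)$ consist of the functions $f\circ H$ with $f$ such a polynomial. We measure the map and the data by

$$J(H)=\sup_{x,\ h\ne0}\frac{|H(x+h)-2H(x)+H(x-h)|}{|h|},\qquad
\eta=\sup_{0\ne f\in V}\frac{\operatorname{dist}(f^2,V)^2}{\|f\|\,\|f^3\|}.\tag{3}$$

The Zygmund seminorm $J(H)$ vanishes exactly when $H$ is affine. The constant $\eta$ does not depend on $H$. It vanishes exactly when $V$ is an algebra, that is, when $\mu$ has finite support on which $V$ interpolates arbitrary values.

## 4 Expressivity Boundary and Risk Guarantees

**The boundary for finite-capacity learners.**

**Theorem 1** (Affine boundary under decoding and on finite data)**.** *Let $\mathcal G$ be an admissible $k$-parameter learner on $\mathbb R^d$.*

*(a) Let $D:\mathbb R^d\to\mathbb R^m$ be nonconstant and locally Lipschitz, and let $H$ be any bijection of $\mathbb R^d$. If $D\mathcal G_H=D\mathcal G$, then $H$ is affine.*

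*(b) Let $S\subseteq\mathbb R^d$ have more than $k/d$ points, and let $H$ be locally bi-Lipschitz. If $\mathcal G_H|_S=\mathcal G|_S$, then $H$ is affine on all of $\mathbb R^d$.*

*If $\mathcal G$ is affine-closed, both implications are equivalences.*

The earlier boundary is the case of (a) with $\mathcal G=\mathcal P_p^d$, $D=I$ and $H$ globally bi-Lipschitz.

The proof uses the two copies of the similarity group, $\mathrm{Sim}$ and $H^{-1}\mathrm{Sim}\,H$, that act on the common class. If $H$ is nonaffine, together they move any number of points independently. A finite parameter count does not allow this (Appendices A.1–A.3).

Neural classes need not be closed, so distinct classes could still have identical approximation errors. The next result excludes this. Recall that the *pseudo-dimension* of a scalar class is the largest $n$ for which some points $x_i$ and thresholds $t_i$ admit all $2^n$ patterns $(\mathbf 1[f(x_i)>t_i])_{i\le n}$.

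**Corollary 1** (Strict risk separation)**.** *Let $\mathcal G$ be admissible and let $H$ be nonaffine and locally bi-Lipschitz. Suppose each scalar component of $D\mathcal G$ has pseudo-dimension at most $q<\infty$. Let $\mu$ be a probability measure, and assume one of the following:*

*(i) $D$ is nonconstant and locally Lipschitz, and $\mu$ has a positive density on $\mathbb R^d$;*

*(ii) $D=I$, and the support of $\mu$ has more than $q$ points.*

*Then one of $D\mathcal G$ and $D\mathcal G_H$ contains a task at positive $L^2(\mu)$-distance from the other class.*

The pseudo-dimension is finite whenever learner and decoder are evaluated by boundedly many arithmetic operations, exponentials and comparisons (Anthony & Bartlett, 1999, Chapter 8). This covers polynomial, ReLU, tanh, SiLU and Gaussian RBF models.

**Polynomial learners on arbitrary data.** For polynomials, interpolation is the only way a data set can hide a nonaffine map.

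**Proposition 1** (Exceptional data sets)**.** *Let $\mathcal G=\mathcal P_p^d$ with $p\ge1$, let $S\subseteq\mathbb R^d$ be nonempty, and let $H$ be a homeomorphism of $\mathbb R^d$. Then $\mathcal G_H|_S=\mathcal G|_S$ if and only if either $H$ is affine, or polynomials of degree at most $p$ interpolate arbitrary values on both $S$ and $H(S)$.*

**Theorem 2** (Sharp stability of the boundary)**.** *In the setting of Section 3.2,*

$$\Gamma_++\Gamma_-\ \ge\ \frac{\eta}{22\,\kappa}\,J(H).\tag{4}$$

*If $\dim V=\dim W$, then each gap satisfies*

$$\frac{\eta}{43\,\kappa^3}\,J(H)\ \le\ \Gamma_\pm\ \le\ C\,J(H),\tag{5}$$

*where $C$ depends only on $\mu,d,p,\kappa$.*

The dimensions agree whenever no nonzero polynomial of degree at most $p$ vanishes on $\operatorname{supp}\mu$ or on its image under $H$. This is automatic when the support has positive volume. It also holds almost surely, for fixed $H$, for the empirical measure of at least $N$ independent samples from a density.

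By (5), the largest possible gain from adaptation and the largest possible loss both have order $J(H)$ when $\eta>0$. In particular, the linear rate cannot be improved.

## 5 Sharpness and Scope

**The lower constant need not deteriorate with dimension or degree.** Let $\mu$ be uniform on $[-1,1]^d$, and take the Chebyshev polynomial $f=T_p(z_1)$. Then $|f|\le1$ and $f^2=(1+T_n(z_1))/2$ with $n=2p$. The normalized Legendre polynomial of degree $n$ in $z_1$ is orthogonal to $V$. Comparing leading coefficients, its inner product with $T_n$ is

$$\frac{2^{2n-1}}{\binom{2n}{n}\sqrt{2n+1}}\ge\frac12 .$$

Hence $\eta\ge1/16$, and

$$\min(\Gamma_+,\Gamma_-)\ge\frac{J(H)}{688\,\kappa^3}\qquad\text{for all } d,p\ge1.$$

**The sample threshold is optimal.** For $\mathcal P_p^d$ we have $k/d=N$. Choose $N$ points on which these polynomials interpolate. Every nonaffine bi-Lipschitz map fixing the points preserves the restricted class.

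**Decoding and restriction cannot be combined in general.** Take $S=[-1,1]^2$, $D(z)=z_1$ and $H(z)=(z_1,h(z_2))$. Let $h$ be nonaffine, bi-Lipschitz and equal to the identity on $[-1,1]$. Then $DH^{-1}gH=Dg$ on $S$ for every $g$. The two parts of Theorem 1 must therefore be stated separately.

**Neither learner hypothesis can be dropped.** The class of all locally Lipschitz maps is preserved by every locally bi-Lipschitz $H$, so a capacity bound is needed. For a nonaffine bi-Lipschitz $K$, the finite-parameter class $K^{-1}\mathcal P_p^dK$ is preserved by $K^{-1}\mathrm{Sim}\,K$. This group contains nonaffine maps by Lemma 2, so a closure condition is also needed.

**Fixed-feature heads inherit the finite-data conclusion.** The proof of Theorem 1(b) uses input similarities only to find a member of $\mathcal G$ taking more than $k/d$ values on $S$. The implication therefore holds for random-feature and fixed-anchor RBF heads with an intercept whenever such a member exists.

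## 6 Discussion and Conclusion

The affine boundary follows from finite capacity and similarity closure. It requires neither polynomial structure nor a distortion certificate. The certificate instead has a quantitative role: it converts nonaffinity into an approximation gap of the same order.

These results compare entire classes, whose tasks may have outputs at any location and scale. This is why finitely many input states constrain $H$ globally. The results do not predict the gain on one given system. Matching rates for neural learners, and estimates for a bounded family of tasks, remain open here.

## A Theory and Proofs

**Proof index.** Appendices A.1 and A.2 supply the tools for Theorem 1 and Corollary 1, which are proved in A.3. Proposition 1 is proved in A.4 and Theorem 2 in A.5. These last two proofs are independent of A.1–A.3.

Besides Rademacher's theorem, Brouwer's fixed-point theorem and the Nullstellensatz, we use the Jacobson–Morozov theorem (Jacobson, 1962, Chapter III). It states that if $e\neq0$ lies in a finite-dimensional real semisimple Lie algebra and $\operatorname{ad}e$ is nilpotent, then there are $h,f$ with $[h,e]=2e$, $[h,f]=-2f$ and $[e,f]=h$. In particular, $Y=-f$ satisfies $[e,[e,Y]]=2e$.

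### A.1 Open Orbits

**Proposition 2.** *Let $\Lambda$ be a group of locally bi-Lipschitz bijections of $\mathbb R^d$ containing $\mathrm{Sim}$ and a nonaffine map. For any distinct $x_1,\dots,x_n$, the set $\{(\Phi x_1,\dots,\Phi x_n):\Phi\in\Lambda\}$ contains a neighborhood of $(x_1,\dots,x_n)$.*

*Proof.* Suppose the conclusion fails for some tuple. Since $\Lambda$ contains the translations, $n\ge2$.

*Step 1: failure gives a linear identity.* For $\Phi\in\Lambda$ and $b\in\mathbb R^d$, define

$$\phi_t(z)=\Phi^{-1}(\Phi(z)+tb),\qquad X_{\Phi,b}(z)=\Phi'(z)^{-1}b.$$

Each $\phi_t$ lies in $\Lambda$. Almost every $z$ is a differentiability point of $\Phi$. At such a point $\Phi'(z)$ is invertible and $\Phi^{-1}$ is differentiable at $\Phi(z)$, because $\Phi^{-1}$ is locally Lipschitz. Hence $(t,y)\mapsto\phi_t(y)$ has derivative $(t,h)\mapsto h+tX_{\Phi,b}(z)$ at $(0,z)$. The fields $X_{\Phi,b}$ are measurable and locally bounded. Let $\mathfrak L$ be their linear span, modulo null sets. It contains the constant fields.

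Consider the vectors $(X_{\Phi,b}(x_i))_{i\le n}\in\mathbb R^{nd}$ for which $\Phi$ is differentiable at every $x_i$. Suppose that $nd$ of them form a basis, with associated flows $\phi^1,\dots,\phi^{nd}$. Then

$$\Psi(t)=\big(\phi^1_{t_1}\cdots\phi^{nd}_{t_{nd}}(x_i)\big)_{i\le n}$$

is continuous and has an invertible derivative at $0$. After an affine change of target, $\Psi(t)=t+o(|t|)$. For small $r$ and $|y|\le r/2$, the map $t\mapsto y+t-\Psi(t)$ sends the closed $r$-ball into itself, so it has a fixed point. The image of $\Psi$ thus contains a neighborhood of $\Psi(0)$, contrary to our assumption.

These vectors therefore have a common nonzero annihilator $(\ell_1,\dots,\ell_n)$. Relabel so that $\ell_1\ne0$. For $s(z)=c+\tau Oz$ we have $X_{\Phi s,b}=\tau^{-1}O^\top X_{\Phi,b}\circ s$. Consequently, for every $X\in\mathfrak L$, $\tau>0$ and $O\in O(d)$,

$$\sum_{i=1}^n\langle O\ell_i,X(c+\tau Ox_i)\rangle=0\quad\text{for almost every }c.\tag{6}$$

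*Step 2: the fields are polynomials of bounded degree.* Every mollification of $X$ satisfies (6) for all $c$ and all $\tau>0$. Apply the operator $\prod_{j\ge2}(\partial_\tau-\langle Ox_j,\nabla_c\rangle)$, whose $j$th factor annihilates the $j$th summand. Removing the mollifier gives, in distributions,

$$p_O(\partial)\langle O\ell_1,X\rangle=0,\qquad p_O(\xi)=\prod_{j\ge2}\big(O(x_1-x_j)\big)^{\!\top}\xi.$$

Fix $\xi\in\mathbb C^d\setminus\{0\}$. Its real or imaginary part is nonzero, so $p_O(\xi)\ne0$ for Haar-almost every $O$. Among these matrices, choose $O_1,\dots,O_d$ such that the vectors $O_r\ell_1$ form a basis. Then $P=\prod_rp_{O_r}$ satisfies $P(\xi)\ne0$ and $P(\partial)X=0$ for all $X\in\mathfrak L$.

The ideal $\{P\in\mathbb C[\xi]:P(\partial)\mathfrak L=0\}$ therefore has no common zero outside the origin. By the Nullstellensatz, it contains a power of each variable. Thus $\mathfrak L$ consists of polynomial fields of bounded degree, and $\dim\mathfrak L<\infty$.

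*Step 3: the fields form a Lie algebra with a uniform existence time.* For $\Phi\in\Lambda$, the matrix $(\Phi')^{-1}$ agrees almost everywhere with a polynomial matrix $B$. Since $\Phi'$ is locally bounded, $\det B$ never vanishes. The weak derivative of $\Phi$ is then the smooth matrix $B^{-1}$, so $\Phi$ is smooth.

Pullback by $\Phi_1\in\Lambda$ sends $X_{\Phi,b}$ to $X_{\Phi\Phi_1,b}$, and so preserves $\mathfrak L$. Differentiating $\phi_t^*Y$ at $t=0$ shows that $[X_{\Phi,b},Y]\in\mathfrak L$ for $Y\in\mathfrak L$. Hence $\mathfrak L$ is a Lie algebra on which $\Lambda$ acts by automorphisms.

Choose a basis $X_1,\dots,X_l$ among the fields $X_{\Phi,b}$. Let $\phi^1,\dots,\phi^l$ be their flows, and put $\Psi_u=\phi^1_{u_1}\cdots\phi^l_{u_l}$. The chain rule gives

$$\partial_{u_j}\Psi_u=Z_j(u)\circ\Psi_u,\qquad Z_j(u)=(\phi^1_{u_1}\cdots\phi^{j-1}_{u_{j-1}})_*X_j\in\mathfrak L.$$

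The fields $Z_j(u)$ depend smoothly on $u$ and form a basis for small $u$. Given $Y\in\mathfrak L$, the equation $\sum_j\dot u_jZ_j(u)=Y$ with $u(0)=0$ has a solution on some interval $|t|<\varepsilon$. Then $t\mapsto\Psi_{u(t)}(z)$ solves $\dot y=Y(y)$ on this same interval for every initial point $z$.

*Step 4: the algebra is not semisimple.* Bracketing with the constant field $e_1$ is the operator $\partial_1$, which is nilpotent on $\mathfrak L$. If $\mathfrak L$ were semisimple, Jacobson–Morozov would give $Y\in\mathfrak L$ with $\partial_1^2Y=2e_1$. By dilation invariance, the homogeneous quadratic part $Q$ of $Y$ lies in $\mathfrak L$. It satisfies $Q(te_1)=t^2e_1$. The integral curve of $Q$ from $Re_1$ blows up at time $1/R$, which contradicts Step 3 for large $R$.

*Step 5: every element is affine.* The radical of $\mathfrak L$ is therefore nonzero. The last nonzero term $\mathfrak a$ of its derived series is an abelian ideal of $\mathfrak L$, preserved by all automorphisms.

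Being an ideal, $\mathfrak a$ is closed under partial derivatives, so it contains a nonzero constant field. By $O(d)$-invariance it contains all constant fields. Being abelian, it contains no others. Hence $X_{\Phi,b}=\Phi^*b$ is constant for all $\Phi$ and $b$. Every $\Phi\in\Lambda$ is thus affine, a contradiction. □

### A.2 Automatic Regularity

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be nonconstant and locally Lipschitz, and let $\Phi:\mathbb R^d\to\mathbb R^d$ be any map. If $f\circ s\circ\Phi$ is locally Lipschitz for every $s\in\mathrm{Sim}$, then $\Phi$ is locally Lipschitz.*

*Proof.* Replacing $f$ by $\arctan f$, we may assume that $f$ is bounded.

*Step 1: continuity.* Let $z_j\to z$ and $u_j=\Phi z_j-\Phi z$. Taking $s(y)=c+\tau O(y-\Phi z)$ gives

$$f(c+\tau Ou_j)\to f(c)\quad\text{for all }c,\tau,O.\tag{7}$$

If a subsequence of $u_j$ tends to $u\ne0$, then $f(c+\tau Ou)=f(c)$ identically, so $f$ is constant.

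Suppose instead that $|u_j|\to\infty$ along a subsequence. Average (7) over Haar-distributed $O$ and an independent $\tau=|Z|$, where $Z$ is standard Gaussian in $\mathbb R^d$. This gives $\mathbb Ef(c+|u_j|Z)\to f(c)$. As a function of $c$, the left side has Lipschitz constant at most $\sup|f|/|u_j|$, so again $f$ is constant. Both cases are excluded, and hence $u_j\to0$.

*Step 2: a Lipschitz bound.* Suppose $\Phi$ is not Lipschitz on some closed ball. Choose $z_j\ne z_j'$ in that ball such that $u_j=\Phi z_j'-\Phi z_j$ satisfies $|u_j|/|z_j'-z_j|\to\infty$. Since $\Phi$ is bounded and uniformly continuous there, $|z_j'-z_j|\to0$ and $u_j\to0$. Pass to a subsequence with $u_j/|u_j|\to e$ and $y_j=\Phi z_j\to y$.

For each $O$, the hypothesis gives

$$\frac{f(c+Oy_j+Ou_j)-f(c+Oy_j)}{|u_j|}\to0\quad\text{for every }c.$$

These quotients are locally bounded in $c$, uniformly in $j$, so they tend to zero as distributions. Their distributional limit is also $(\partial_{Oe}f)(\cdot+Oy)$. All directional derivatives of $f$ therefore vanish, a contradiction. □

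**Lemma 2.** *If $H$ is a bijection of $\mathbb R^d$ and $H^{-1}sH$ is affine for every $s\in\mathrm{Sim}$, then $H$ is affine.*

*Proof.* Subtracting $H(0)$ preserves the hypothesis, so assume $H(0)=0$.

*Step 1: additivity.* For each $x$, the map $z\mapsto H^{-1}(2H(x)-H(z))$ is an affine involution whose only fixed point is $x$. Its linear part squares to $I$ and has no eigenvalue $1$, so it equals $-I$. Thus $H(2x-z)+H(z)=2H(x)$. Setting $z=0$ shows that the right side is $H(2x)$. Hence $H$ is additive.

*Step 2: homogeneity.* By additivity, $A\mapsto H^{-1}AH$ respects sums and products of matrices. It sends real multiples of orthogonal matrices to linear maps. Let $E_i$ be the $i$th coordinate projection. Since $\lambda E_i=\frac\lambda2I+\frac\lambda2(2E_i-I)$, each $H^{-1}(\lambda E_i)H$ is linear.

The $d$ nonzero idempotents $\pi_i=H^{-1}E_iH$ sum to $I$. Taking traces shows that each has rank one. The map $H^{-1}(\lambda E_i)H$ is unchanged by multiplication by $\pi_i$ on either side, so it equals $\rho_i(\lambda)\pi_i$ for a scalar $\rho_i(\lambda)$.

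Each $\rho_i$ is a unital ring endomorphism of $\mathbb R$. It fixes the rationals and preserves squares, hence order, so it is the identity. Summing over $i$ gives $H^{-1}(\lambda H(z))=\lambda z$. Thus $H$ is linear. □

### A.3 The Affine Boundary and Risk Separation

*Proof of Theorem 1.* We use the fact that a locally Lipschitz image of a subset of $\mathbb R^k$ is null in any Euclidean space of dimension greater than $k$.

*Part (a).* Write $\mathcal F=D\mathcal G=D\mathcal G_H$. Let $\Lambda$ be the group of bijections $\Phi$ with $\mathcal F\Phi=\mathcal F$. It contains $\mathrm{Sim}$. It also contains $H^{-1}\mathrm{Sim}\,H$, because

$$(DH^{-1}gH)(H^{-1}sH)=DH^{-1}(gs)H.$$

Similarities act transitively on pairs of distinct points. Since $D$ and some $g\in\mathcal G$ are nonconstant, some $Dsg\in\mathcal F$ has a nonconstant scalar component $f$. For $\Phi\in\Lambda$ and $s'\in\mathrm{Sim}$, the function $fs'\Phi$ is a component of a member of $D\mathcal G$, so it is locally Lipschitz. Applying Lemma 1 to $\Phi$ and $\Phi^{-1}$ shows that every $\Phi\in\Lambda$ is locally bi-Lipschitz.

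Suppose $H$ is nonaffine. By Lemma 2, $\Lambda$ contains a nonaffine map. The gradient of $f$ exists and is nonzero on a set of positive measure. Choose $n=k+1$ distinct points $x_i$ in this set. Then $f$ maps each ball around $x_i$ onto a nondegenerate interval. By Proposition 2, the set

$$\{(f(\Phi x_i))_{i\le n}:\Phi\in\Lambda\}$$

has nonempty interior in $\mathbb R^n$. But it lies in the image of $\theta\mapsto(D_jg_\theta(x_i))_{i\le n}$, where $j$ is the index of the component $f$. That image is null, a contradiction.

*Part (b).* The common restricted class is invariant under postcomposition by $\mathrm{Sim}$ and by $H^{-1}\mathrm{Sim}\,H$. Let $\Lambda$ be the group they generate. If $H$ is nonaffine, Lemma 2 shows that Proposition 2 applies to $\Lambda$.

Choose distinct $x_1,\dots,x_n\in S$ with $nd>k$. Take $g_0\in\mathcal G$ and a differentiability point $c$ with $g_0'(c)\ne0$. For almost every $O$, we have $g_0'(c)O(x_i-x_j)\ne0$ whenever $i\ne j$. For such $O$ and small $\tau$, the member $g(z)=g_0(c+\tau Oz)$ takes distinct values at the $x_i$.

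By Proposition 2, $\{(\Phi g(x_i))_i:\Phi\in\Lambda\}$ has nonempty interior in $\mathbb R^{nd}$. It lies in the image of $\theta\mapsto(g_\theta(x_i))_i$, which is null. This is a contradiction.

Finally, if $\mathcal G$ is affine-closed and $H$ is affine, then $\mathcal G_H=\mathcal G$. This gives both converses. □

*Proof of Corollary 1.* If the conclusion fails, the two classes have the same closure $\mathcal C$ under convergence in $\mu$-measure. Let $\Lambda$ be generated by $\mathrm{Sim}$ and $H^{-1}\mathrm{Sim}\,H$. It contains a nonaffine map by Lemma 2.

In case (i), elements of $\Lambda$ preserve $\mu$-null sets. Passing to almost-everywhere convergent subsequences shows that $\mathcal C\Lambda=\mathcal C$. In case (ii), continuity of the elements of $\Lambda$ gives $\Lambda\mathcal C=\mathcal C$.

Run the construction in part (a) or (b), respectively, with $n=q+1$ points $x_i\in\operatorname{supp}\mu$. It yields continuous members of $\mathcal C$ whose values at these points, in one fixed component, fill an open subset of $\mathbb R^n$. Choose $t$ in that subset, and choose $2^n$ of these members realizing all strict sign patterns relative to $t$.

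The patterns persist on disjoint neighborhoods $U_i$ of the $x_i$, each of positive measure. Each chosen member is an almost-everywhere limit of a sequence in $D\mathcal G$. Pick $x_i'\in U_i$ at which all $2^n$ sequences converge. Then $D\mathcal G$ realizes all patterns on $q+1$ points, a contradiction. □

### A.4 Exceptional Data Sets

*Proof of Proposition 1.* Regard $V$ and $W$ as spaces of functions on $S$. They are finite-dimensional, hence closed under pointwise limits. Equality of the restricted classes means $H\circ V^d=W^d$. Either stated condition clearly implies this.

Conversely, assume $H\circ V^d=W^d$, and let $\widetilde H$ be the convolution of $H$ with a smooth compactly supported kernel. Since $V$ contains the constants, Riemann sums give $\widetilde H\circ V^d\subseteq W^d$. For $f\in V$ and $a,b\in\mathbb R^d$, differentiate $\widetilde H(b+tfa)$ at $t=0$ to obtain

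$$f^j\,\partial_a^j\widetilde H(b)\in W^d\qquad(j=1,2).$$

Some $\widetilde H$ is nonconstant, so $j=1$ gives $V\subseteq W$. The same argument for $H^{-1}$ gives $W\subseteq V$.

If $H$ is nonaffine, so is some $\widetilde H$, and $j=2$ shows that $V$ is closed under squaring. It is then an algebra containing all polynomials restricted to $S$. Polynomials interpolate on every finite set, and $\dim V<\infty$. Hence $S$ is finite and $V=W=\mathbb R^S$. □

### A.5 Sharp Stability

**Lemma 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz. If $\operatorname{dist}(F\circ v,V^d)\le\varepsilon\sigma(v)$ for all $v\in V^d$, then $\eta J(F)\le\frac{64}{3}\varepsilon$.*

*Proof. Step 1: smoothing along a line.* Fix $b$ and a unit vector $a$. Put $\phi(s)=F(b+sa)$ and $\phi_r(s)=\mathbb E\phi(s+rZ)$, where $Z$ is a standard scalar Gaussian. Integration by parts gives

$$\partial_r\phi_r(s)=r\phi_r''(s)=\mathbb E[Z\phi'(s+rZ)].$$

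Hence $M=\sup_{r>0,\,s}r|\phi_r''(s)|$ is finite, and $|\phi-\phi_r|\le Mr$. For $h>0$, choosing $r=h/2$ gives

$$|\phi(h)-2\phi(0)+\phi(-h)|\le4Mr+Mh^2/r=4Mh.\tag{8}$$

Smoothing at scale $r$ is the same as smoothing twice at scale $r/\sqrt2$. Placing two derivatives on the first smoothing and one on the second gives $|\phi_r'''|\le2M/r^2$.

*Step 2: isolating the quadratic term.* Take $f\in V$ with $\gamma=\operatorname{dist}(f^2,V)>0$. If there is none, then $\eta=0$ and the claim is trivial. Apply the hypothesis to $v=b+(s+\tau f)a$ with $\tau>0$, and average over Gaussian shifts of $s$. Minkowski's inequality yields

$$\operatorname{dist}(\phi_r(s+\tau f),V^d)\le\varepsilon\tau\|f\|.$$

Expand $\phi_r$ around $s$. The constant and linear terms lie in $V^d$, so

$$\frac{\tau^2\gamma}{2}|\phi_r''(s)|\le\varepsilon\tau\|f\|+\frac{M\tau^3}{3r^2}\|f^3\|.$$

Set $\tau=3\gamma r/(4\|f^3\|)$. Then

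$$r|\phi_r''(s)|\le\frac{8\varepsilon\|f\|\|f^3\|}{3\gamma^2}+\frac M2 .$$

Taking the supremum over $r$ and $s$ gives $M\le16\varepsilon\|f\|\|f^3\|/(3\gamma^2)$. Insert this into (8), and take suprema over $a,b,h$ and $f$. □

*Proof of Theorem 2.* Write $K=H^{-1}$. Composition with $H$ or $K$ increases $\sigma$ by at most a factor $\kappa$. The componentwise orthogonal projections $\Pi_V$ and $\Pi_W$ fix constants and do not increase $\sigma$. For $v\in V^d$ and $w\in W^d$, definition (2) gives

$$\operatorname{dist}(K\circ w,V^d)\le\Gamma_+\sigma(K\circ w),\qquad
\operatorname{dist}(H\circ v,W^d)\le\kappa\Gamma_-\sigma(v).\tag{9}$$

*Step 1: the seminorms of $H$ and $K$ are comparable.* Let $y$ be the midpoint of $H(x+h)$ and $H(x-h)$. Both points lie within $\kappa|h|$ of $y$, so $2|x-K(y)|\le\kappa J(K)|h|$. It follows that $2|y-H(x)|\le\kappa^2J(K)|h|$. By symmetry,

$$J(H)\le\kappa^2J(K),\qquad J(K)\le\kappa^2J(H).\tag{10}$$

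*Step 2: the gaps control the feature spaces.* Let $\delta_+$ be the least constant with $\operatorname{dist}(f,V)\le\delta_+\sigma(f)$ for all $f\in W$. Define $\delta_-$ by exchanging $V$ and $W$.

Take $f\in W$, a differentiability point $b$ of $K$, and a unit vector $a$. By dominated convergence,

$$t^{-1}\big(K(b+tfa)-K(b)\big)\to fK'(b)a\quad\text{in }L^2(\mu)\text{ as }t\downarrow0.$$

Moreover $|K'(b)a|\ge1/\kappa$. Apply the first inequality in (9) to $w=b+tfa$, divide by $t$, and pass to the limit. Treat $H$ and the second inequality in the same way. This gives

$$\delta_+\le\Gamma_+,\qquad\delta_-\le\kappa^2\Gamma_-.\tag{11}$$

If $\dim V=\dim W$, then $\delta_+=\delta_-$. Indeed, choose orthonormal bases of the two mean-zero subspaces. Their matrix of cross inner products is square. If $s$ is its least singular value, both constants equal $\sqrt{1-s^2}$.

*Step 3: lower bounds.* Let $v\in V^d$. Approximate $H\circ v$ by $\Pi_W(H\circ v)$, and approximate $K\circ v$ by $K\circ\Pi_Wv$. Then (9) gives

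$$\operatorname{dist}(H\circ v,V^d)\le\kappa(\Gamma_-+\delta_+)\sigma(v),\qquad
\operatorname{dist}(K\circ v,V^d)\le\kappa(\delta_-+\Gamma_+)\sigma(v).$$

By Lemma 3,

$$\eta J(H)\le\tfrac{64}{3}\kappa(\Gamma_-+\delta_+),\qquad
\eta J(K)\le\tfrac{64}{3}\kappa(\Gamma_++\delta_-).\tag{12}$$

The first inequality and (11) prove (4).

Assume from now on that $\dim V=\dim W$. Then $\delta_+=\delta_-\le\min(\Gamma_+,\kappa^2\Gamma_-)$. Since $\kappa\ge1$, (10) and (12) give $\eta J(H)\le\frac{128}{3}\kappa^3\Gamma_\pm$ for each sign. This is the lower bound in (5).

*Step 4: affine approximation.* Put $J=J(H)$, and let $C$ denote constants depending only on $\mu,d,p,\kappa$. Since $\Gamma_\pm\le1$, it suffices to prove the upper bound when $J$ is below a small constant of this kind.

Let $H_r(x)=\mathbb EH(x+rZ)$, with $Z$ standard Gaussian in $\mathbb R^d$. Write $\Delta=H(x+rZ)-2H(x)+H(x-rZ)$. By symmetry,

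$$H_r(x)-H(x)=\tfrac12\mathbb E\Delta,\qquad
\partial_i\partial_jH_r(x)=\frac{\mathbb E[(Z_iZ_j-\mathbf 1_{i=j})\Delta]}{2r^2}.$$

Since $|\Delta|\le Jr|Z|$, the first-order Taylor polynomial $A_{b,r}$ of $H_r$ at $b$ satisfies

$$|H(x)-A_{b,r}(x)|\le CJ\big(r+|x-b|^2/r\big).\tag{13}$$

For nonconstant $v\in V^d$, take $b=\mathbb E_\mu v$ and $r=\sigma(v)$. The $L^4$ and $L^2$ norms are equivalent on $V^d$. Applying (13), and its analogue for $K$ together with (10), we obtain

$$\operatorname{dist}(H\circ v,V^d)+\operatorname{dist}(K\circ v,V^d)\le CJ\sigma(v).\tag{14}$$

This inequality is trivial for constant $v$.

*Step 5: upper bounds.* Let $A=A_{0,1}$. For unit $x$ and small $J$, (13) gives

$$|A(x)-A(0)|\ge\kappa^{-1}-CJ\ge(2\kappa)^{-1}.$$

Hence $A$ is invertible, and $|A^{-1}H(x)-x|\le CJ(1+|x|^2)$.

Fix polynomials $f_i$ of degree at most $p$ that form an orthonormal basis of the mean-zero part of $V$. Each $f_i\circ A^{-1}\circ H$ lies in $W$. The mean value theorem and the finite moments of $\mu$ give $\|f_i\circ A^{-1}\circ H-f_i\|\le CJ$. Thus $\delta_+=\delta_-\le CJ$.

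For $v\in V^d$, approximating $H\circ v$ by $\Pi_V(H\circ v)$ and using (14) gives

$$\operatorname{dist}(v,\mathcal G_H)\le\kappa\operatorname{dist}(H\circ v,W^d)\le\kappa(CJ+\kappa\delta_-)\sigma(v).$$

For $w\in W^d$, applying (14) to $\Pi_Vw$ gives

$$\operatorname{dist}(K\circ w,V^d)\le(\kappa\delta_++CJ)\sigma(w)\le\kappa(\kappa\delta_++CJ)\sigma(K\circ w).$$

Therefore $\Gamma_\pm\le CJ(H)$. □
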